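# Minimizing the Normalized Cut Above Its Spectral Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The *gap* of a clustering is the amount by which its normalized cut exceeds the spectral lower bound. Let $g^*$ be the smallest gap of a $K$-clustering, and suppose the eigengap $\Delta_K$ is positive. We give a randomized polynomial-time algorithm that approximates $g^*$ within a factor $O(1+g^*/\Delta_K^2)$. The constant does not depend on the number of points, the number of clusters or their sizes. The standard analysis of $K$-means rounding gives $O(1/\Delta_K)$.

Under the Small-Set Expansion hypothesis, the linear dependence on $g^*/\Delta_K^2$ is optimal, already for $K=2$. The main tool is a refinement theorem that needs no eigengap. From a guess with sufficiently small total relative error $\delta$, it finds a clustering whose gap is at most a constant times that of the target, plus $O(\delta^2)$.

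## 1 Introduction

Spectral clustering solves an eigenvalue problem and rounds the solution to a partition. The eigenvalues give a lower bound on the normalized cut. The excess over this bound, called the gap, is the only part of the objective that rounding can influence.

Meilă, Shortreed and Xu [2005] showed that two clusterings whose gaps are small relative to the eigengap must be close. They used this stability theorem to learn similarities, by trading the gap against the *squared* eigengap. Their work raises a computational question. If a similarity matrix admits a clustering with a small gap, can we find one whose gap is about as small?

Stability does not settle this. It locates the optimum to within $\delta=g^*/\Delta_K$, but misplacing a fraction $\delta$ of the data can cost order $\delta$, which may be far more than $g^*$. Constant-factor approximations of the cut do not settle it either. When the clusters exchange a substantial part of their weight, the cut is of order one while the gap may be arbitrarily small.

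We show that the cost of not knowing the optimum exactly can be reduced from $\delta$ to $\delta^2$, and that the exponent 2 is optimal. Thus the gap has a constant-factor approximation whenever it is at most a constant times the squared eigengap. The two terms of the learning criterion are the ones that govern the worst-case difficulty of clustering.

Section 2 gives the background. Sections 3 and 4 present the refinement theorem and its algorithm, Section 5 removes the need for an initial guess, and Section 6 gives the hardness results. Related work is discussed in Section 7. The proofs follow the references.

## 2 Spectral clustering: notation and background

Let $V$ be a set of $n$ points with symmetric similarities $S_{xx'}\ge0$ and degrees $D_x=\sum_{x'}S_{xx'}>0$. Write
$$\operatorname{Vol}A=\sum_{x\in A}D_x,\qquad \langle f,f'\rangle=\sum_xD_xf(x)f'(x),\qquad \|f\|_1=\sum_xD_x|f(x)|.$$
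The matrix $P=D^{-1}S$ is self-adjoint for this inner product. It has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n\ge-1$ and orthonormal eigenvectors $v_i$. For $2\le K<n$, put
$$\Delta_K=\lambda_K-\lambda_{K+1},\qquad \nu=1-\lambda_K\le2.$$

A clustering $\mathcal C=(C_1,\dots,C_K)$ is a partition into $K$ nonempty sets. Let $\Pi_{\mathcal C}$ be the orthogonal projection onto the functions constant on each cluster. Let $\Pi_0$ be the projection onto the span of $v_1,\dots,v_K$. The multiway normalized cut and the gap are
$$\operatorname{MNCut}(\mathcal C)=\sum_k\frac{\operatorname{Cut}(C_k,V\setminus C_k)}{\operatorname{Vol}C_k}=K-\operatorname{tr}(P\Pi_{\mathcal C}),$$
$$\operatorname{gap}(\mathcal C)=\operatorname{MNCut}(\mathcal C)-\sum_{i\le K}(1-\lambda_i).$$
They differ by a nonnegative constant, so approximating $g^*=\min_{\mathcal C}\operatorname{gap}(\mathcal C)$ also approximates the normalized cut within the same factor.

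Write $B=\lambda_KI-P=M-N$, where $M$ and $N$ are the positive and negative parts of $B$. Both are positive semidefinite, and $N\preceq\nu\Pi_0$. Since $\operatorname{tr}N=\sum_{i\le K}(\lambda_i-\lambda_K)$,
$$\operatorname{gap}(\mathcal C)=\operatorname{tr}(M\Pi_{\mathcal C})+\operatorname{tr}\big(N(I-\Pi_{\mathcal C})\big).\tag{1}$$

We write $M[f]=\langle f,Mf\rangle$, and likewise $N[f]$ and $B[f]$. For $f$ with values in a Hilbert space, these forms are summed over coordinates. The first term of (1) equals $\sum_kM[1_{C_k}]/\operatorname{Vol}C_k$. The second is the $K$-means cost of $\mathcal C$, with weights $D_x$, for the points
$$\psi(x)=\big(\sqrt{\lambda_i-\lambda_K}\,v_i(x)\big)_{i\le K}.$$

We use two measures of distance from the eigenvectors:
$$\operatorname{dist}(\mathcal C)=K-\operatorname{tr}(\Pi_0\Pi_{\mathcal C})=\tfrac12\|\Pi_{\mathcal C}-\Pi_0\|_F^2,\qquad s(\mathcal C)=\|\Pi_{\mathcal C}-\Pi_0\|^2.$$
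These are the sum and the maximum of the squared sines of the principal angles. The first is also the weighted $K$-means cost for the points $(v_1(x),\dots,v_K(x))$ [Bach and Jordan, 2006]. We have $\Delta_K(I-\Pi_0)\preceq M\preceq(2-\nu)(I-\Pi_0)$, so (1) gives
$$\Delta_K\operatorname{dist}(\mathcal C)\le\operatorname{gap}(\mathcal C)\le2\operatorname{dist}(\mathcal C).\tag{2}$$
Hence a constant-factor $K$-means algorithm finds a clustering with gap $O(g^*/\Delta_K)$.

Throughout, $O(\cdot)$ hides absolute constants and $c>0$ is a sufficiently small absolute constant. As is customary, we treat eigendecomposition and semidefinite programming as polynomial-time operations and suppress their numerical error.

## 3 The refinement theorem

A *guess* is a list $T_1,\dots,T_K$ of nonempty subsets of $V$. They may overlap and need not cover $V$. A clustering $\mathcal C$ is *$(\theta,\delta)$-close* to the guess if the relative errors
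$$\varepsilon_k=\operatorname{Vol}(C_k\triangle T_k)/\operatorname{Vol}T_k$$
satisfy $\max_k\varepsilon_k\le\theta$ and $\sum_k\varepsilon_k\le\delta$.

**Theorem 1.** *Let $\mathcal C$ be any clustering that is $(\theta,\delta)$-close to a guess, with $\theta\le1/30$. Given $S$, the guess, $\theta$ and $\delta$, Algorithm Refine returns in polynomial time a random clustering $\hat{\mathcal C}$ with*
$$\mathbb E\operatorname{gap}(\hat{\mathcal C})=O\big(\operatorname{gap}(\mathcal C)+(\nu\theta+\kappa)\delta\big),\qquad \kappa=\min\{\operatorname{gap}(\mathcal C),\ \nu s(\mathcal C)\}.$$
*In particular, if $\theta=\delta\le1/30$, then*
$$\mathbb E\operatorname{gap}(\hat{\mathcal C})=O\big(\operatorname{gap}(\mathcal C)+\nu\delta^2\big).$$

The theorem holds for every $S$, even when $\Delta_K=0$.

The parameters need not be known. A nonzero relative error is at least $\min_xD_x/\operatorname{Vol}V$. We can therefore try zero and a geometric grid of polynomially many values for each of $\theta$ and $\delta$, and keep the best output. By Markov's inequality and repetition, the bound then holds with probability at least $1-2^{-n}$. The results of Section 5 are meant in this sense.

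## 4 The algorithm

Put $a_k=1/\operatorname{Vol}T_k$, and number the sets so that $a_1\ge\dots\ge a_K$. The relaxation has a unit vector $z_0$ and a vector $z_k(x)$ for each label $k$ and point $x$. They satisfy
$$\sum_kz_k(x)=z_0,\qquad z_k(x)\cdot z_l(x)=0\ \ (k\ne l),\qquad z_k(x)\cdot z_l(x')\ge0.\tag{3}$$
The *marginals* $y_k(x)=z_k(x)\cdot z_0=|z_k(x)|^2$ form a probability vector at each point.

The relative error of cluster $k$ is represented by
$$E_k=a_k\Big(\sum_{x\in T_k}D_x\big(z_0-z_k(x)\big)+\sum_{x\notin T_k}D_xz_k(x)\Big).$$
We require it to be small even after conditioning on the label of any one point:
$$z_l(x)\cdot E_k\le\theta\,y_l(x)\quad\text{for all }x,k,l,\qquad\quad \sum_kz_0\cdot E_k\le\delta.\tag{4}$$

**Algorithm Refine**

*Input:* $S$, the guess, $\theta$, $\delta$.

1. Find a solution of (3)–(4), with marginals $y^\circ$. Stop if there is none. Set $c_k=a_k\sum_xD_xy_k^\circ(x)\psi(x)$.
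2. Subject to (3)–(4), minimize
$$\sum_ka_kM[z_k]+\sum_{x,k}D_x\,y_k(x)\,|\psi(x)-c_k|^2.\tag{5}$$
3. For $0\le k\le K$, let $R_k(x)$ be $\frac32-2\sum_{l\le k}y_l(x)$, clipped to $[0,1]$.
4. Draw independent uniform $U_1,\dots,U_K\in(0,1)$, shared by all points. Give $x$ the first label $k$ for which $U_k>\big(R_k(x)/R_{k-1}(x)\big)^2$.

*Output:* the resulting clustering $\hat{\mathcal C}$.

Step 4 is well defined because $R_0=1$, $R_K=0$, and a point stops no later than the first zero. Clipping makes the rounding deterministic at confident points. The ordering of the labels and the square in Step 4 handle unequal cluster volumes.

## 5 Clustering without an initial guess

Applying Refine to the output of ordinary spectral clustering gives the main result.

**Theorem 2.** *For every $S$ and $K$ with $\Delta_K>0$, a randomized polynomial-time algorithm finds a clustering with gap*
$$O\big(g^*+(g^*/\Delta_K)^2\big).$$
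*If $g^*\le c\Delta_K$, the bound improves to $O\big(g^*+\nu(g^*/\Delta_K)^2\big)$.*

In particular, suppose some clustering has $\operatorname{gap}(\mathcal C)-\alpha\Delta_K^2\le0$. Then the minimum gap can be approximated within $O(1+\alpha)$, without knowledge of that clustering.

The gap is a sum over clusters, so $g^*/\Delta_K$ may be large merely because $K$ is large. The next result depends only on the largest principal angle.

**Theorem 3.** *Let $S$ have integer entries and $\Delta_K>0$. In randomized time polynomial in $\operatorname{Vol}V$, one can find $\hat{\mathcal C}$ such that every clustering $\mathcal C$ with $s(\mathcal C)\le c$ satisfies*
$$\operatorname{gap}(\hat{\mathcal C})=O\big(1+\nu s(\mathcal C)/\Delta_K\big)\operatorname{gap}(\mathcal C).$$
*In particular, $\operatorname{gap}(\hat{\mathcal C})=O(\operatorname{gap}(\mathcal C))$ whenever*
$$\max_k\frac{\operatorname{Cut}(C_k,V\setminus C_k)}{\operatorname{Vol}C_k}\le\frac c2(1-\lambda_{K+1}).$$

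A drop later in the spectrum can also be used, at a higher running time.

**Theorem 4.** *Let $K\le r<n$ and $\lambda_{r+1}<\lambda_K$. If $\delta_r=g^*/(\lambda_K-\lambda_{r+1})\le c$, then $n^{O(Kr)}$ guesses, each followed by refinement, yield a clustering with gap $O(g^*+\nu\delta_r^2)$.*

## 6 Both terms are necessary

A problem is *SSE-hard* if the gap small-set expansion problem reduces to it. The Small-Set Expansion hypothesis states that the latter problem is NP-hard; see [Raghavendra et al., 2012].

**Theorem 5.**

*(a) Let $K=2$, with similarities given in binary. For any constants $b,\epsilon>0$, it is NP-hard to find a clustering with gap at most $b\big(g^*+(g^*/\Delta_2)^{2+\epsilon}\big)$.*

*(b) Let $K=2$. For every constant $\alpha\ge100$, it is SSE-hard to find a clustering with gap at most $(\alpha/100)g^*$ on instances with $g^*\le\alpha\Delta_2^2$.*

*(c) Let $K=3$. There is $\epsilon_0>0$ such that, for every constant $\alpha>0$, it is NP-hard to find a clustering with gap at most $(1+\epsilon_0)g^*$ on instances with $g^*\le\alpha\Delta_3^2$.*

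Unless small-set expansion has a randomized polynomial-time algorithm, the best approximation ratio on instances with $g^*\le\alpha\Delta_K^2$ is therefore $\Theta(1+\alpha)$.

## 7 Discussion and conclusions

The left inequality in (2) is the mechanism behind the stability theorem of Meilă et al. [2005]. Choi and Wang [2026] use a similar two-sided estimate to analyze spectral rounding for a related objective. Meilă and Zhang [2021] obtain stability bounds from convex relaxations, and Ling and Strohmer [2020] give conditions under which a semidefinite relaxation is exact. Our results also cover instances on which exact optimization is NP-hard.

Peng et al. [2015], Sinop [2016] and Macgregor and Sun [2022] bound the misclassified volume in well-clustered graphs. Kwok et al. [2013] and Guruswami and Sinop [2013] use higher eigenvalues to approximate the cut value itself.

The closest precedent for Theorem 1 is the flow-based refinement of Andersen and Lang [2008]. For two clusters and a related quotient objective, it loses a factor $1+O(\delta)$ in the cut. That is preferable when the gap is comparable to the cut. As a bound on the gap, however, its error is of first order in $\delta$. I know of no earlier second-order guarantee, even for $K=2$.

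Several ingredients are borrowed. Rounding labels with shared randomness follows Kleinberg and Tardos [2002]. Identity (9) below is a discrete form of the localization formula for Schrödinger operators [Cycon et al., 1987]. Theorem 4 uses subspace enumeration, as in [Arora et al., 2010]. Reducing from Partition to the normalized cut goes back to Papadimitriou's proof in [Shi and Malik, 2000].

The new step is to round against the *shifted* operator $\lambda_KI-P$. This operator is indefinite, so an edge-by-edge comparison with the relaxation is not enough. We use the nonnegativity of $S$ to compare functions of equal pointwise length, for which the shift cancels exactly. The negative part of the operator then contributes only at second order.

The constants are large and the algorithm solves a semidefinite program. Whether a combinatorial algorithm achieves the same guarantee remains open.

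## Proof of Theorem 1

Fix $\mathcal C$ and write $\Pi=\Pi_{\mathcal C}$, $g=\operatorname{gap}(\mathcal C)$ and $\omega=\nu\theta+\kappa$. The vectors $z_k(x)=1_{C_k}(x)z_0$ satisfy (3)–(4), so the program is feasible.

For any feasible solution, define
$$\xi_k(x)=z_k(x)-y_k(x)z_0,\qquad d_k=\|y_k-1_{C_k}\|_1,\qquad p(x)=1-y_l(x)\ \text{ for }x\in C_l.$$
Summing (4) over $l$ gives $a_k\|y_k-1_{T_k}\|_1=z_0\cdot E_k\le\theta$. The triangle inequality then gives
$$\sum_ka_kd_k\le2\delta,\qquad \sum_{x\in C_l}D_xp(x)\le d_l\le2\theta\operatorname{Vol}T_l\le3\theta\operatorname{Vol}C_l.\tag{6}$$

The first lemma bounds the negative part of $B$ on the functions we will need.

**Lemma 6.** *Every feasible solution has the following properties.*

*(i) If $\eta$ is Hilbert-valued and $|\eta(x)|\le q(x)\le2p(x)$ for all $x$, then $N[\eta]\le12\omega\|q\|_1$.*

*(ii) If $f:V\to[0,1]$, then $N[f\xi_k]\le6\omega d_k$.*

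**Proof.** The squared norm of $N^{1/2}(I-\Pi)$ is at most $\operatorname{tr}(N(I-\Pi))\le g$. It is also at most $\nu s(\mathcal C)$, because $N\preceq\nu\Pi_0$. Splitting $\eta=\Pi\eta+(I-\Pi)\eta$ gives
$$N[\eta]\le2\nu\|\Pi\eta\|^2+2\kappa\|\eta\|^2.\tag{7}$$

For (i), we have $\|\eta\|^2\le2\|q\|_1$. By (6),
$$\|\Pi\eta\|^2\le\sum_l\frac{\big(\sum_{x\in C_l}D_xq(x)\big)^2}{\operatorname{Vol}C_l}\le6\theta\|q\|_1.$$
Now apply (7).

For (ii), let $\zeta(x)=z_k(x)-1_{C_k}(x)z_0$. The vector $\xi_k(x)$ is the component of $\zeta(x)$ orthogonal to $z_0$, so $N[f\xi_k]\le N[f\zeta]$. For $x\in C_l$, we have $\zeta(x)=\pm\rho(x)$, where $\rho(x)$ is a sum of vectors $z_j(x)$ with $j\ne l$. Moreover,
$$|\rho(x)|^2=\rho(x)\cdot z_0=|y_k(x)-1_{C_k}(x)|.$$
In particular, $\|f\zeta\|^2\le d_k$.

Split $C_l$ into $C_l\cap T_l$ and $C_l\setminus T_l$. By (3) and (4),
$$z_j(x)\cdot\sum_{x'\in C_l}D_{x'}\big(z_0-z_l(x')\big)\le\big(\theta\operatorname{Vol}T_l+\operatorname{Vol}(C_l\setminus T_l)\big)y_j(x)\le3\theta\operatorname{Vol}C_l\;y_j(x).$$
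All inner products in (3) are nonnegative, so
$$\|\Pi(f\zeta)\|^2\le\sum_l\frac1{\operatorname{Vol}C_l}\sum_{x,x'\in C_l}D_xD_{x'}\,\rho(x)\cdot\big(z_0-z_l(x')\big)\le3\theta d_k.$$
Apply (7) again. ∎

**Lemma 7.** *The minimum of (5) is $O(g+\omega\delta)$.*

**Proof.** Let $c_k^*$ be the weighted mean of $\psi$ on $C_k$. By (1), the value of (5) at $\mathcal C$ is at most
$$(1+\theta)g+\sum_k\operatorname{Vol}C_k\,|c_k-c_k^*|^2.$$
For scalar $f$ we have $|\sum_xD_xf(x)\psi(x)|^2=N[f]$. Hence
$$|c_k-c_k^*|^2=N\Big[a_k(y_k^\circ-1_{C_k})+\big(a_k-1/\operatorname{Vol}C_k\big)1_{C_k}\Big].$$
Apply Lemma 6(i) to the solution of Step 1, with $q=|y_k^\circ-1_{C_k}|$. Using $\operatorname{Vol}C_k\le2/a_k$, we get
$$\operatorname{Vol}C_k\,|c_k-c_k^*|^2\le48\,\omega a_k\|y_k^\circ-1_{C_k}\|_1+2\nu\varepsilon_k^2.$$
By (6), these terms sum to at most $98\omega\delta$. ∎

From now on, $z$ and $y$ are the solution of Step 2, and $Y_k$ is the indicator of $\hat C_k$. For a pair of points $x,x'$, we drop the argument and use a prime for evaluation at $x'$.

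**Lemma 8.** *For every $m\le K$, the rounding has the following properties.*

*(i) $\Pr(Y_k=1)\le4y_k$.*

*(ii) If $y_k\ge3/4$, the label is $k$. If $\sum_{k\le m}y_k\le1/4$, the label exceeds $m$.*

*(iii) With $t=\sum_{k\le m}|y_k-y_k'|$, the probability that $Y_k\ne Y_k'$ for some $k\le m$ is at most $20t$.*

**Proof.** The label exceeds $k$ with probability $R_k^2$. Also $w_k:=R_{k-1}-R_k\le2y_k$. This gives (i). Part (ii) follows from the clipping.

For (iii), let $\sigma_k=\sum_{l\le k}y_l$ and $\tau_b(y)_k=\min(\sigma_k,b)-\min(\sigma_{k-1},b)$. Suppose one coordinate $y_j$, with $j\le m$, increases by $\epsilon$. Then $\tau_b(y)_j$ increases by at most $\epsilon$. Earlier coordinates are unchanged, later ones can only decrease, and the sum of the first $m$ does not decrease. So $\tau_b$ is 2-Lipschitz in $\ell_1$ on the first $m$ coordinates.

Since $w=2(\tau_{3/4}(y)-\tau_{1/4}(y))$, it follows that $\sum_{k\le m}|w_k-w_k'|\le8t$. Also $|R_k-R_k'|\le2t$ for $k\le m$.

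Both points reach step $k$ with probability at most $\min(R_{k-1},R'_{k-1})^2\le R_{k-1}R'_{k-1}$. Given this, exactly one of them stops with probability at most $2|w_k/R_{k-1}-w_k'/R'_{k-1}|$. The probability in (iii) is therefore at most
$$2\sum_{k\le m}|w_kR'_{k-1}-w_k'R_{k-1}|\le2\sum_{k\le m}\big(|w_k-w_k'|+2t\,w_k\big)\le20t.\qquad∎$$

Fix $m$. For the next two lemmas, put
$$\xi=(\xi_k)_{k\le m},\qquad h=|\xi|^2=\sum_{k\le m}y_k(1-y_k),\qquad d=\sum_{k\le m}d_k.$$
Since $y_k(1-y_k)\le|y_k-1_{C_k}|$, we have
$$0\le h<1,\qquad h\le2p,\qquad \|h\|_1\le d.\tag{8}$$
For a pair of points, let $h_+$ and $h_-$ be the larger and the smaller of $h,h'$, and let $t$ be as in Lemma 8. Define
$$\mathcal E=\sum_{x,x'}S_{xx'}\,hh'\min(1,t/h_+),$$
where terms with $hh'=0$ are zero.

If two Hilbert-valued functions satisfy $|F(x)|=|G(x)|$ for every $x$, then the terms containing $\lambda_K$ cancel in their difference:
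$$B[F]-B[G]=\sum_{x,x'}S_{xx'}\big(G\cdot G'-F\cdot F'\big).\tag{9}$$
We use this identity twice: once to extract information from the relaxation, and once to bound the rounding error.

**Lemma 9.** $\ \frac12M[h]+\frac1{24}\mathcal E\le M[\xi]+12\omega d$.

**Proof.** Let $f=\sqrt{1-h/2}$. The function $(f\xi,\ h/\sqrt2)$ has the same pointwise length as $\xi$. By (9),
$$B[\xi]-B[f\xi]-\tfrac12B[h]=\sum_{x,x'}S_{xx'}\Big(\tfrac12hh'-(1-ff')\,\xi\cdot\xi'\Big).\tag{10}$$

We bound each bracket from below. Constraints (3) imply $z_k\cdot z_k'\le\min(y_k,y_k')$. Thus
$$\xi\cdot\xi'\le\Gamma:=\sum_{k\le m}\min(y_k,y_k')\big(1-\max(y_k,y_k')\big).$$
Each term of $\Gamma$ is at most the corresponding term of $h$ and of $h'$. Hence $0\le\Gamma\le h_-$.

For $1/2\le u\le u'\le1$ we have $\sqrt{uu'}\ge u+(u'-u)/3$. This gives
$$0\le1-ff'\le\tfrac12h_+-\tfrac16(h_+-h_-).$$
The bracket in (10) is therefore at least
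$$\tfrac12h_+(h_--\Gamma)+\tfrac16\Gamma(h_+-h_-)\ \ge\ \tfrac16h_-(h_+-\Gamma).$$

We claim that $h_+-\Gamma\ge\frac14\min(h_+,t)$. If $|y_k-y_k'|\le1/2$ for all $k\le m$, then
$$h_+-\Gamma\ge\tfrac12(h+h'-2\Gamma)=\tfrac12\sum_{k\le m}|y_k-y_k'|\big(1-|y_k-y_k'|\big)\ge t/4.$$
Otherwise, by symmetry, assume $y_j-y_j'>1/2$ for some $j\le m$. Since $h\le2(1-y_j)$,
$$h-\Gamma\ge(1-y_j)(y_j-y_j')\ge h/4.$$
So $\Gamma\le\frac34h_+$, which proves the claim.

The right side of (10) is thus at least $\mathcal E/24$. On the left, $B[\xi]\le M[\xi]$. Lemma 6 and (8) give $B[f\xi]\ge-6\omega d$ and $B[h]\ge M[h]-12\omega d$. Rearranging finishes the proof. ∎

**Lemma 10.** $\ \sum_{k\le m}\mathbb E\,M[Y_k-y_k]=O(M[\xi]+\omega d)$.

**Proof.** Regard $Y=(Y_k)_{k\le m}$ and $\eta=(Y_k-y_k)_{k\le m}$ as functions into the Hilbert space of random vectors in $\mathbb R^m$, with the root mean square norm. The quantity to be bounded is then $M[\eta]$.

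Call a point *decided* if $y_k\ge3/4$ for some $k\le m$, or if $\sum_{k\le m}y_k\le1/4$. At a decided point, Lemma 8(ii) shows that $Y$ is deterministic and $|Y_k-y_k|\le1/4$ for $k\le m$. Hence $|\eta|\le\frac43h$. At an undecided point, $h\ge1/16$ and $|\eta|\le\sqrt2$. In both cases we can write $\eta=hu$ with $|u|\le24$.

We claim that, whenever $hh'>0$,
$$|u-u'|^2=O\big(\min(1,t/h_+)\big).\tag{11}$$
This is immediate if $t\ge h_+/2$. Otherwise $t<1/2$, and we may assume $h=h_+$. Since $|h-h'|\le t$,
$$|u-u'|=\frac{|\eta-\eta'+(h'-h)u'|}{h_+}\le\frac{|Y-Y'|+25t}{h_+}.$$
If both points are decided, then $|Y_k-Y_k'|\le1/2+t<1$, so $Y=Y'$. If not, then $h_+\ge1/16$, and Lemma 8(iii) gives $|Y-Y'|^2\le40t$. In either case (11) follows.

Let $\tilde u=\sqrt{625-|u|^2}$. Because $|u|\le24$, we have $|\tilde u-\tilde u'|\le4|u-u'|$. The function $(\eta,\ h\tilde u)$ has the same pointwise length as $25h$. By (9) and (11),
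$$B[\eta]+B[h\tilde u]-625B[h]=\tfrac12\sum_{x,x'}S_{xx'}hh'\big(|u-u'|^2+|\tilde u-\tilde u'|^2\big)=O(\mathcal E).$$
Therefore
$$M[\eta]\le625M[h]+O(\mathcal E)+N[\eta]+N[h\tilde u].$$
The last two terms are $O(\omega d)$ by Lemma 6(i) and (8). Lemma 9 bounds the first two. ∎

**End of the proof.** Multiply Lemma 10 by $a_m-a_{m+1}\ge0$, where $a_{K+1}=0$, and sum over $m$. Using (6),
$$\sum_ka_k\,\mathbb E\,M[Y_k-y_k]=O\Big(\sum_ka_kM[\xi_k]+\omega\delta\Big).$$
We have $M[z_k]=M[y_k]+M[\xi_k]$ and $M[Y_k]\le2M[y_k]+2M[Y_k-y_k]$. Lemma 7 now gives
$$\sum_ka_k\,\mathbb E\,M[Y_k]=O(g+\omega\delta).$$

Every $x\in C_k$ with $p(x)\le1/4$ receives label $k$. By (6) and Markov's inequality,
$$\operatorname{Vol}\hat C_k\ge(1-12\theta)\operatorname{Vol}C_k\ge\tfrac12\operatorname{Vol}T_k.$$
So all $K$ clusters are nonempty. Cluster means minimize the $K$-means cost, so (1) yields
$$\operatorname{gap}(\hat{\mathcal C})\le2\sum_ka_kM[Y_k]+\sum_{x,k}D_xY_k(x)|\psi(x)-c_k|^2.$$
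By Lemma 8(i), the expectation of the last sum is at most four times (5). Lemma 7 completes the proof. ∎

## Proofs of Theorems 2–4

For any function $f$ and set $C$,
$$\operatorname{Vol}\big(\{f>1/2\}\triangle C\big)\le4\|f-1_C\|^2.\tag{12}$$
We measure errors below relative to $\operatorname{Vol}C_k$. When such an error is at most $1/2$, the set $T_k$ is nonempty and $\varepsilon_k$ is at most twice as large.

**Proof of Theorem 2.** Let $\mathcal C$ be optimal and put $\delta_0=g^*/\Delta_K$. Weighted $K$-means has a polynomial-time constant-factor approximation, for example by local search [Kanungo et al., 2004]. By (2), it produces a clustering $\mathcal A$ with $\operatorname{dist}(\mathcal A)=O(\delta_0)$. If $\delta_0>c$, then $\operatorname{gap}(\mathcal A)=O(\delta_0)=O(\delta_0^2)$.

Suppose $\delta_0\le c$. The triangle inequality gives
$$\sum_k\frac{\|(I-\Pi_{\mathcal A})1_{C_k}\|^2}{\operatorname{Vol}C_k}=\tfrac12\|\Pi_{\mathcal A}-\Pi_{\mathcal C}\|_F^2=O(\delta_0).$$
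By (12), the sets $T_k=\{\Pi_{\mathcal A}1_{C_k}>1/2\}$ have total relative error $O(\delta_0)$. They are disjoint, nonempty unions of clusters of $\mathcal A$. There are $K$ of them, so they are exactly the clusters of $\mathcal A$.

Thus Theorem 1 applies with the guess $\mathcal A$ and $\theta=\delta=O(\delta_0)$. The algorithm returns the best of $\mathcal A$ and its refinements. ∎

**Proof of Theorem 3.** We use the following result [Sinop, 2016, Theorem 3.2 of the arXiv version]. Suppose a given $K$-dimensional subspace, under the counting measure, has largest squared principal sine at most $s$ with the piecewise constant functions of a partition $(C_k)$. Then one can find in polynomial time disjoint sets $A_k$ that, after renumbering, satisfy
$$|A_k\cap C_k|^2\ge\big(1-O(\sqrt s)\big)|A_k||C_k|.$$

Replace each point $x$ by $D_x$ copies and apply this result to the span of $v_1,\dots,v_K$. Let $f_k(x)$ be the fraction of the copies of $x$ that lie in $A_k$. For $s(\mathcal C)\le c$,
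$$\sum_kf_k\le1,\qquad \langle f_k,1_{C_k}\rangle\ge\tfrac34\operatorname{Vol}C_k,\qquad \|f_k\|^2\le\|f_k\|_1\le\tfrac43\operatorname{Vol}C_k.$$
So $\Pi_{\mathcal C}f_k$ is at least $3/4$ on $C_k$ and at most $1/4$ elsewhere. Hence $T_k=\{\Pi_0f_k>1/2\}$ satisfies
$$\frac{\operatorname{Vol}(T_k\triangle C_k)}{\operatorname{Vol}C_k}\le22\,\frac{\|(\Pi_0-\Pi_{\mathcal C})f_k\|^2}{\|f_k\|_1}.$$

Each of these errors is at most $22s(\mathcal C)$. By Cauchy–Schwarz, $\sum_k\langle f_k,f\rangle^2/\|f_k\|_1\le\|f\|^2$ for every $f$. The errors therefore sum to at most
$$22\|\Pi_0-\Pi_{\mathcal C}\|_F^2\le44\operatorname{gap}(\mathcal C)/\Delta_K.$$
Theorem 1, with $\kappa\le\nu s(\mathcal C)$, gives the first statement.

For the second, let $\phi$ be the maximum in its hypothesis. Every $f$ that is constant on the clusters satisfies $\langle f,(I-P)f\rangle\le2\phi\|f\|^2$. Consequently $s(\mathcal C)\le2\phi/(1-\lambda_{K+1})\le c$. The min-max principle gives $\nu\le2\phi\le c(1-\lambda_{K+1})$, so $\nu\le\Delta_K$ when $c\le1/2$. ∎

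**Proof of Theorem 4.** Let $\mathcal C$ be optimal, and let $\Pi^{(r)}$ project onto the span of $v_1,\dots,v_r$. We have $M\succeq(\lambda_K-\lambda_{r+1})(I-\Pi^{(r)})$. By (1) and (12), the sets $T_k=\{\Pi^{(r)}1_{C_k}>1/2\}$ have total relative error at most $4\delta_r$.

Each $T_k$ is cut out by a halfspace in the embedding $(v_1,\dots,v_r)$. There are $n^{O(r)}$ such sets, and they can be listed in that time. Apply Refine to every $K$-tuple and keep the best output. ∎

## Proof of Theorem 5

**A construction for (a) and (b).** Let $Q$ be a reversible Markov matrix on a set $X$, with stationary distribution $\pi>0$. For $T\subseteq X$, write
$$\operatorname{cut}(T)=\sum_{x\in T,\ x'\notin T}\pi_xQ_{xx'}.$$
Choose $0<\beta\le1/2$ and $0<\gamma\le1/8$. Add two points $o_1,o_2$, and extend $Q$ by the identity on them. Set $D_x=\beta\pi_x$ on $X$ and $D_{o_1}=D_{o_2}=(1-\beta)/2$. Define
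$$v=\frac{1_{\{o_1\}}-1_{\{o_2\}}}{\sqrt{1-\beta}},\qquad w=1_X-\beta,$$
$$S_{xx'}=D_xD_{x'}\Big(\tfrac12-\tfrac12w(x)w(x')+\gamma v(x)v(x')\Big)+\tfrac14D_x\big(Q_{xx'}+I_{xx'}\big).$$

The matrix $S$ is symmetric and nonnegative, with row sums $D_x$. For a unit function $f$ of mean zero,
$$\langle f,Pf\rangle=\tfrac12+\gamma\langle f,v\rangle^2-\tfrac12\langle f,w\rangle^2-\tfrac14\langle f,(I-Q)f\rangle.$$
Since $v\perp w$ and $Qv=v$, we get $\lambda_2=1/2+\gamma$ and $\Delta_2\ge\gamma$. If $f$ is the centered, normalized indicator of one cluster, the gap of the clustering is
$$\gamma\big(1-\langle f,v\rangle^2\big)+\tfrac12\langle f,w\rangle^2+\tfrac14\langle f,(I-Q)f\rangle.$$

A clustering that keeps $o_1$ and $o_2$ together has gap at least $\gamma$. Otherwise one cluster is $\{o_1\}\cup T$ with $T\subseteq X$. If this cluster has volume $q$, then
$$\langle f,w\rangle=\frac{\beta(1-\beta)(\pi(T)-1/2)}{\sqrt{q(1-q)}}.$$
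Using $q(1-q)\le1/4$, we obtain
$$\operatorname{gap}\ge\tfrac12\beta^2\big(\pi(T)-\tfrac12\big)^2+\beta\operatorname{cut}(T).\tag{13}$$
When $\pi(T)=1/2$, the gap equals $\beta\gamma+\beta\operatorname{cut}(T)$.

**(a)** Take an instance of Partition, with positive integers summing to $W$. Let $\pi$ be proportional to these integers, and set $Q=I$ and $\gamma=\beta^2$.

If an equal split exists, then $g^*\le\beta^3$ and $g^*/\Delta_2\le\beta$. If none exists, every gap is at least $\beta^2/(8W^2)$. Choose $\beta\le1/4$, with polynomially many bits, so that
$$b(\beta^3+\beta^{2+\epsilon})<\beta^2/(8W^2).$$
The gap of the algorithm's output then decides the instance.

**(b)** Raghavendra et al. [2012] prove the following hardness of balanced separators. There is a constant $c'>0$ such that, for arbitrarily small $\epsilon>0$, it is SSE-hard to distinguish two cases:

- some $T$ has $\pi(T)=1/2$ and $\operatorname{cut}(T)\le\epsilon$;
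- every $T$ with $1/5\le\pi(T)\le4/5$ has $\operatorname{cut}(T)\ge c'\sqrt\epsilon$.

Set $\gamma=\epsilon$ and $\beta=\alpha\epsilon/2$. In the first case, $g^*\le\alpha\epsilon^2\le\alpha\Delta_2^2$. The algorithm must then return a gap of at most $\alpha^2\epsilon^2/100$.

In the second case, (13) shows that every gap is at least
$$\min\{\epsilon,\ 0.045\beta^2,\ c'\beta\sqrt\epsilon\}.$$
For $\epsilon$ small enough in terms of $\alpha$, this minimum is $0.045\beta^2>\alpha^2\epsilon^2/100$. The algorithm therefore distinguishes the two cases.

**(c)** Minimum three-terminal cut in connected unweighted graphs is NP-hard to approximate within some constant factor greater than one [Dahlhaus et al., 1994]. Take such a graph, with $n$ vertices and total degree $W$. Add self-loops that raise the degree of each terminal to $\Lambda$.

A clustering that separates the terminals and cuts $e$ edges has normalized cut between $2e/(\Lambda+W)$ and $2e/\Lambda$. Any other clustering has a cluster without a terminal, so its normalized cut is at least $1/W$.

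Both $g^*$ and $1-\lambda_3$ are at most the minimum normalized cut, which is at most $W/\Lambda$. If $f$ vanishes at the terminals, Cauchy–Schwarz along a path to a terminal gives $\|f\|^2\le nW\langle f,(I-P)f\rangle$. Hence $1-\lambda_4\ge1/(nW)$. For a sufficiently large polynomial $\Lambda$, it follows that $g^*\le\alpha\Delta_3^2$.

A $(1+\epsilon_0)$-approximation of the gap is also one of the normalized cut. For large $\Lambda$ it must separate the terminals, and it cuts at most $(1+\epsilon_0)(1+W/\Lambda)$ times the minimum number of edges. For small $\epsilon_0$, finding such a cut is NP-hard. ∎
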